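\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\calN}{\mathcal N}
\newcommand{\calD}{\mathcal D}
\newcommand{\calI}{\mathcal I}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\poly}{poly}

\title{Dimension-Free Competitive Active Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study realizable active logistic regression in $\R^d$, where the goal is to compete with the optimal label complexity $m$ of the given instance. Zhou, Price and Nguyen gave an algorithm using $\tilde O(d^2m^{32})$ labels. They conjectured that the dependence on $m$ should be quadratic or linear, and left open whether the dependence on $d$ can be removed.

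We give an algorithm using $\tilde O(m\cdot\min\{R^2,d,m\})$ labels, where $R$ is the product of the norm bounds on the parameter and on the data. For bounded $R$ this is $O(m\log^2m)$ in every dimension, and for arbitrary $R$ it is $O(m^2\log^3(Rm))$. The algorithm does not know $m$, and it matches the accuracy of the benchmark up to any factor $1+\eta$. Its running time is $2^{\tilde O(d)}$, and we prove that $2^{\Omega(d)}$ oracle calls to the parameter set are necessary even for the earlier guarantee. The main step is a simulation of an arbitrary adaptive learner by one that queries only $\tilde O(d)$ distinct points and then runs a nonadaptive check.
\end{abstract}

\section{INTRODUCTION}
An active learner chooses which points of a pool to have labeled. How much this helps depends on the pool: the saving over random sampling can be exponential, or it can be nothing. It is therefore natural to compare an algorithm with the best learner for the instance at hand. \citet{ZPN} began this study for logistic regression, with a guarantee that loses a high power of the optimum and the square of the dimension. In this paper we remove the dimension and bring the power down to two, or to one when the norms are bounded.

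\subsection{Problem Definition and Motivation}
We use the model of \citet{ZPN}. The learner knows a pool $X\subseteq\R^d$ of $n$ points, a distribution $\calD_X$ on $X$, and the class $H=\{h_\theta:\theta\in\Theta\}$, where $h_\theta(x)=\sigma(\theta^\top x)$ and $\sigma(z)=1/(1+e^{-z})$. We call $\theta^\top x$ the \emph{logit} of $x$. A parameter $\theta^*\in\Theta$ is hidden. Each query at $x$ returns a fresh $\mathrm{Bernoulli}(h_{\theta^*}(x))$ label, and a point may be queried many times. The error of $h$ is $\err(h)=\|h-h_{\theta^*}\|$, where $\|f\|^2=\E_{x\sim\calD_X}f(x)^2$. For vectors, $\|\cdot\|$ is the Euclidean norm.

\begin{definition}[Optimal Label Complexity]
Let $m^*(\eps,\delta)$ be the least $T$ such that some adaptive randomized learner makes at most $T$ queries and, for every $\theta^*\in\Theta$, outputs $\hat h\in H$ with $\err(\hat h)<\eps$ with probability at least $1-\delta$. Throughout, $0<\eps\le1$ and
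\[
m=\max\{1,m^*(\eps,0.01)\}.
\]
\end{definition}

\begin{assumption}[Boundedness]\label{as:bounded}
The set $\Theta$ is a convex body. For some $R_1,R_2\ge1$, we have $\|\theta\|\le R_1$ on $\Theta$ and $\|x\|\le R_2$ on $X$.
\end{assumption}

We put $R=R_1R_2$ and rescale so that $\|x\|\le1$ and $\|\theta\|\le R$. For statements about running time, we use real arithmetic and assume that $\Theta$ has a membership oracle and contains a ball of known radius $r\le1$.

Competitive guarantees are meaningful only together with a limit on computation. An exhaustive search over query trees finds a nearly optimal learner in time about $(2n)^m$. This is exponential in $1/\eps^2$ even when $d=1$. We want an algorithm whose running time has no polynomial dependence on $m$ or $1/\eps$ in the exponent.

A factor $d$ in the competitive ratio may look harmless. When the labels are noisy, however, it can be the entire benefit of active learning.

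\begin{example}\label{ex:basis}
Let $d\ge2$, let $X=\{e_1,\dots,e_d\}$, and let $\Theta$ be the unit ball. Give $e_1$ mass $1-1/d$, spread the remaining mass evenly, and let $\eps\le1/(20d)$. Then $m=O(1/\eps^2)$, while every passive learner needs $\Omega(d/\eps^2)$ labels.
\end{example}

The proof is in Appendix~\ref{app:example}. On this instance even a bound of $O(dm)$ would promise nothing better than passive learning. Our bound is $O(\eps^{-2}\log^2(1/\eps))$.

\subsection{Our Results}
The main theorem of \citet{ZPN} concerns an algorithm that is given $m'=\max\{1,m^*(\eps/2,0.01)\}\ge m$. It reaches error $17\eps$ with probability $0.7$, and their proof gives the label bound $O\big(d^2(m')^{32}\log^{44}(edRm'/\eps)\big)$. We have three results.

\medskip\noindent
1. We give a competitive bound in which the dimension need not appear.

\begin{theorem}\label{thm:main}
Let $0<\eta\le1$. Under Assumption~\ref{as:bounded}, Algorithm~\ref{alg:main}, which is not given $m$, returns $\hat h\in H$ with $\err(\hat h)\le(1+\eta)\eps$ with probability at least $0.9$. On every run it uses
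\[
O\Big(m\cdot\min\big\{R^2,\ d\log(2R),\ m\log(2R)\big\}\cdot\log^2(2Rm)\Big)
\]
labels. Its running time is $\exp(O(d\Lambda^2))$, where $\Lambda=\log\frac{2ndR}{r\eta\eps}$.
\end{theorem}

The first term of the minimum gives a bound that is nearly linear in $m$ and independent of $d$ and $n$. The second shows that the bound is never worse than $\tilde O(dm)$. The third removes $d$ while keeping the dependence on $R$ logarithmic.

\medskip\noindent
2. For arbitrary $R$, the competitive ratio is polylogarithmic after an additive cost that does not depend on $\eps$.

\begin{theorem}\label{thm:additive}
Suppose also that $\sigma'(\theta^\top x)\ge1/\kappa$ on $\Theta\times X$, for a known $\kappa$. A variant of Algorithm~\ref{alg:main} has the same accuracy and success probability and uses
\[
O\big(m\log^2(2Rm)+\kappa d\log^2(2nR)\big)
\]
labels. Its running time is $\exp(O(d\Lambda^2))$ plus a constant per label.
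\end{theorem}

\noindent
3. The exponential running time is unavoidable, even with a constant-factor loss in accuracy and a polynomial loss in labels.

\begin{theorem}\label{thm:lower}
For every $A\ge1$ there are $c_A,k_A>0$ such that the following holds. Let $k\ge k_A$ and $g\ge1$ be integers, $d=gk+1$, and $\eps=2^{-k/2}/(10A)$. There are a uniformly weighted pool of $g2^k$ points and a family of convex bodies $\Theta$ with $R=\poly(d)$, all having the same value $m=O(A^2g)$. Suppose an algorithm accesses $\Theta$ through a separation oracle and reaches error $A\eps$ with probability at least $1/2$ on all these instances. Then in the worst case it uses more than $2^k/100$ labels or more than $e^{c_Ad}/100$ oracle calls.
\end{theorem}

\section{RELATED WORK}
The closest work is \citet{ZPN}, which builds on the competitive algorithm of \citet{PZ} for binary classes. Both maintain weights on hypotheses and query where the weighted hypotheses disagree, in the tradition of \citet{Dasgupta}. Such an analysis pays for the logarithm of the prior mass near the truth, which is linear in $d$ for logistic regression. \citet{ZPN} conjecture a quadratic or linear dependence on $m$ for their algorithm and suggest that $d^2$ might be reduced to $d$. They also remark that removing $d$ may call for a different algorithm. Our algorithm is different, and we make no claim about the label complexity of theirs. We know of no earlier dimension-free competitive bound for this problem other than by exhaustive search.

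Another line of work chooses queries by Fisher information after a pilot stage. \citet{CKNS} obtain optimal rates up to lower-order terms for maximum likelihood estimation under regularity conditions. \citet{Jun} use a $\kappa$-dependent burn-in for pure exploration in logistic bandits, and \citet{FuNing} obtain minimax rates for imbalanced data under distributional assumptions. Theorem~\ref{thm:additive} also has a pilot stage, but it compares with the finite-sample optimum over all adaptive learners, for any pool and any convex constraint.

Several of our tools come from elsewhere. Converting one location family into another by truncating a signed kernel is the method of \citet{LBP}, who treat Laplace, Erlang and uniform sources. We apply it to logistic noise. Removing Gaussian bias by adding imaginary noise is due to \citet{Stefanski}. Splitting a Gaussian observation into independent parts is known as data fission \citep{Leiner}, and counting updates by a log-determinant is standard for linear bandits \citep{APS}. Our outer loop follows the pattern of \citet{Hegedus}: make a guess, then either finish or find a counterexample to it. The counterexamples go to the Perceptron \citep{Novikoff} or to the halving algorithm \citep{Littlestone}. Switching to exhaustive search when the optimum is small was used for decision trees by \citet{LLM}. The lower bound hides a vertex outside a ball, as in oracle lower bounds for the diameter \citep{Brieden}. The main new ingredient is the simulation in Lemma~\ref{lem:batch}, together with the discounted loss that makes it possible.

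\section{ALGORITHM: FIRST ATTEMPT}
Proofs omitted from the main text are in Appendix~\ref{app:proofs}. Fix a finite $\rho$-net $\Theta_0\subseteq\Theta$, where $\rho$ is chosen in Section~\ref{sec:final}. The net affects the running time but not the label bound.

Exhaustive search is slow because the tree has depth $m$. We can make it shallower by asking for labels in batches.

\begin{definition}[Plan]
A $(J,b)$-\emph{plan} is a randomized procedure with $J$ steps, called batches. In each batch it chooses one point of $X$, based on the labels so far, and queries it $b$ times. At the end it outputs a parameter $\hat\theta\in\Theta_0$ and a distribution $q$ on $X$. We say that $\hat\theta$ is \emph{wrong} for $\theta$ if $\|h_{\hat\theta}-h_\theta\|>\eps+\rho$.
\end{definition}

The distribution $q$ is not used until Section~\ref{sec:refine}. The best $(J,b)$-plan can be found by searching a tree with $(n(b+1))^J$ leaves. Our first attempt is to take $J=\tilde O(d)$ and $b=\tilde O(m/d)$, and to run the plan that is least likely to be wrong.

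\subsection{Analysis Attempt}
We need to show that a good plan exists, so we try to simulate the optimal learner with few batches. Suppose for now that a query at $x$ returned $\calN(\theta^\top x,1/L)$. Unused observations $g_i$ at points $x_i$ could then be kept in a \emph{store} $G=\sum_ig_ix_i$, which has law $\calN(W\theta,W/L)$ for $W=\sum_ix_ix_i^\top$. The store can answer queries at points that were never observed.

\begin{lemma}[Withdrawal]\label{lem:withdraw}
Let $W\succ0$, $G\sim\calN(W\theta,W/L)$, and $\omega=x^\top W^{-1}x<1$. Let $g=x^\top W^{-1}G+\xi$, where $\xi\sim\calN(0,(1-\omega)/L)$ is independent of $G$. Put $G'=G-gx$ and $W'=W-xx^\top$. Then $W'\succ0$, the variables $g$ and $G'$ are independent, $g\sim\calN(\theta^\top x,1/L)$, and $G'\sim\calN(W'\theta,W'/L)$.
\end{lemma}

When the learner asks for $x$, we withdraw an observation if $\omega\le1/(2b)$, and otherwise we first buy a batch at $x$. A purchase raises $\log\det W$ by a constant, while a withdrawal lowers it by $O(1/b)$. This suggests that $\tilde O(d)+O(m/b)$ purchases suffice. Three obstacles separate this sketch from logistic regression.

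\begin{enumerate}
\item Labels are not Gaussian. We need conversions in both directions whose total variation error is much smaller than $1/m$.
\item Measuring a logit $z$ costs about $1/\sigma'(z)$ labels, which can be as large as $e^R$. The learner pays only one label for such a query, so we must answer most of these queries without measuring.
\item Answering without measuring requires a rough guess of the logits. A plan touches only $J$ points, so it cannot check the guess at the $m$ points the learner asks about.
\end{enumerate}

\section{ALGORITHM: REFINEMENT}\label{sec:refine}

\subsection{Labels and Gaussians}
The next two lemmas deal with the first obstacle. Their errors are exponentially small in $L$, so a logarithmic $L$ will be enough.

\begin{lemma}[From Labels to Gaussians]\label{lem:togauss}
Draw $\mathrm{Bernoulli}(\sigma(z))$ labels until both values have appeared. This takes at most $1/\sigma'(z)$ labels in expectation. From these labels, without knowing $z$, one can produce either of the following.
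\begin{enumerate}
\item[(a)] A number $z+\xi$, where $\xi$ is standard logistic. In particular, $\E e^{t\xi}\le e^{2t^2}$ for $|t|\le1/2$.
\item[(b)] For any $L\ge8$, a number whose law is within total variation distance $4e^{-L/8}$ of $\calN(z,L)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[From Gaussians to Labels]\label{lem:tolabel}
Let $g\sim\calN(z,1/L)$ and $g'\sim\calN(0,1/L)$ be independent, and put $\hat p=\mathrm{Re}\,\sigma(g+ig')$. There is an event of probability $1-e^{-L/8}$ on which $|\hat p-\sigma(z)|\le\sigma'(z)$, and hence $\hat p\in[0,1]$. Conditioned on this event, $\hat p$ has mean exactly $\sigma(z)$.
\end{lemma}

\subsection{Guesses and the Discounted Loss}
For the second obstacle, we maintain a \emph{guess} $u:X\to\R$ of the logits. A point $x$ is \emph{good} for $\theta$ if $|\theta^\top x-u(x)|\le2$, and \emph{bad} otherwise. Define
\[
\Delta_\theta(x)=|h_\theta(x)-\sigma(u(x))|\cdot\one[x\text{ is bad for }\theta],
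\qquad v(x)=\sigma'(u(x)).
\]
Since $|(\log\sigma')'|\le1$, we have $e^{-|t|}\sigma'(z)\le\sigma'(z+t)\le e^{|t|}\sigma'(z)$. Integrating these bounds, and using $1-e^{-2}\ge6/7$, gives
\begin{align}
x\text{ good}:&\qquad v(x)/e^2\le\sigma'(\theta^\top x)\le e^2v(x),\qquad |h_\theta(x)-\sigma(u(x))|\le(e^2-1)v(x),\label{eq:good}\\
x\text{ bad}:&\qquad \max\{v(x),\sigma'(\theta^\top x)\}\le\tfrac76\Delta_\theta(x).\label{eq:bad}
\end{align}

For the third obstacle, we allow a plan to be wrong provided it shows where the guess is bad. This is the role of $q$. For a weight $M\ge0$, the \emph{discounted loss} is
\[
\ell_\theta(\hat\theta,q)=\one[\hat\theta\text{ is wrong for }\theta]\cdot\exp\big(-M\,\E_{x\sim q}\Delta_\theta(x)\big).
\]
The \emph{risk} of a plan is the maximum over $\theta\in\Theta_0$ of its expected loss when the labels come from $h_\theta$. The support of $q$ may be large. But $q$ is chosen at a leaf of the tree and the loss is convex in $q$, so optimizing it adds no depth to the search. We write $\textsc{Plan}(u,J,b,M)$ for a routine that returns a $(J,b)$-plan whose risk is within $0.01$ of the best possible, together with that risk. It uses no labels and is described in Section~\ref{sec:time}.

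\subsection{Auditing and Updating the Guess}
Algorithm~\ref{alg:audit} searches the support of $q$ for a bad point. It tests many points cheaply and a few points thoroughly. It may return a \emph{report} $(x,s)$ with $s\in\{-1,1\}$. The report is \emph{true} for $\theta$ if $s(\theta^\top x-u(x))>1$, and \emph{false} otherwise.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{$\textsc{Audit}(u,q,M,L)$, where $M$ is a power of two and $L\ge1$ is an integer}\label{alg:audit}
\For{$j=1,\dots,\log_2(4M)$}{
\For{$4M2^{-j}$ independent draws $x\sim q$}{
Query $x$ a total of $N=2^{18+j}L$ times, and let $S$ be the number of ones\;
Let $c_\pm=\int_1^2\sigma(u(x)\pm t)\,dt$\;
\lIf{$S\ge Nc_++L$}{\Return $(x,+1)$}
\lIf{$S\le Nc_--L$}{\Return $(x,-1)$}
}}
\Return no report\;
\end{algorithm}

\begin{lemma}[Audit]\label{lem:audit}
Algorithm~\ref{alg:audit} uses $O(ML\log(4M))$ labels. If the labels come from $h_\theta$, it returns a false report with probability at most $8Me^{-L}$, and it returns no report with probability at most $e^{1/4}\exp(-M\,\E_{x\sim q}\Delta_\theta(x))$.
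\end{lemma}

Thus, up to a factor $e^{1/4}$, the risk bounds the probability of being wrong without getting a report. Reports cannot occur often.

\begin{lemma}[Updates]\label{lem:update}
There is a rule for initializing $u$ and updating it after each report such that, if all reports are true for some $\theta\in\Theta_0$, their number is at most
\[
Q=\big\lceil\min\{R^2,\ d\log_2(1+2R)\}\big\rceil.
\]
\end{lemma}

For a trial value $\mu$ of the optimum, we use the parameters
\begin{equation}\label{eq:params}
L=\lceil C_0\log(2R\mu)\rceil,\qquad J=2^{21}dL,\qquad b=\lceil\mu L/d\rceil,\qquad M=2^{16}\mu,
\end{equation}
where $C_0$ is a large universal constant. Risks can be computed without labels, so the search for a suitable $\mu$ costs no queries. Algorithm~\ref{alg:main} puts the pieces together.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{Dimension-Free Active Logistic Regression}\label{alg:main}
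Build the net $\Theta_0$ and initialize $u$ as in Lemma~\ref{lem:update}\;
\For{$\mu=1,\dots,d$}{
\lIf{$\textsc{Plan}(u,\mu,1,0)$ has risk at most $0.03$}{run it and \Return $h_{\hat\theta}$}
}
\For{phases $i=1,\dots,K=50Q$}{
Find the least power of two $\mu\ge d$ for which $\textsc{Plan}(u,J,b,M)$, with parameters \eqref{eq:params}, has risk at most $0.03$\;
Run this plan to obtain $(\hat\theta_i,q_i)$\;
Run $\textsc{Audit}(u,q_i,M,L)$, and update $u$ if there is a report\;
}
\Return $h_{\hat\theta_i}$ for a uniformly random $i\in\{1,\dots,K\}$\;
\end{algorithm}

\section{ANALYSIS OF ALGORITHM~\ref{alg:main}}
The central claim is that a good plan exists for every guess, however inaccurate. The simulation below is used only in the proof. The algorithm finds its own plan and never needs the optimal learner.

\begin{lemma}[Few Batches Suffice]\label{lem:batch}
Let $\mu\ge\max\{m,d\}$ be an integer and use the parameters \eqref{eq:params}. For every $\rho>0$, every $\rho$-net $\Theta_0$ and every guess $u$, there is a $(J,b)$-plan with risk at most $0.02$.
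\end{lemma}

\begin{proof}
Let $\mathcal A$ be an optimal learner, padded to make exactly $\mu$ queries. Put
\[
B=\frac{\mu}{dL},\qquad k(x)=\lceil Bv(x)\rceil,\qquad
\calI(x)=\big[\sigma(u(x))-14v(x),\ \sigma(u(x))+14v(x)\big].
\]
Note that $1\le k(x)\le\mu$. A \emph{measurement} at $x$ is the average of $L^2$ independent outputs of Lemma~\ref{lem:togauss}(b) on labels of $x$. If those outputs were exactly Gaussian, a measurement would have law $\calN(\theta^\top x,1/L)$.

\paragraph{The simulation.} Start with $W=e^{-L}I$ and draw $G\sim\calN(0,W/L)$. When $\mathcal A$ asks for a label at $x=x_t$, draw $U_t$ uniformly from $[0,1]$. If $U_t\notin\calI(x)$, answer $\one[U_t\le\sigma(u(x))]$. Otherwise call the step \emph{active}, let $\omega=x^\top W^{-1}x$, and obtain a number $g_t$ as follows.
\begin{itemize}
\item \emph{Withdrawal.} If $\omega\le1/(2k(x))$, compute $g_t$ and replace $(G,W)$ by $(G',W')$, using the formulas of Lemma~\ref{lem:withdraw}.
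\item \emph{Purchase.} Otherwise take $k(x)+1$ measurements at $x$. Let $g_t$ be the first. Add $x$ times the sum of the others to $G$, and add $k(x)xx^\top$ to $W$.
\end{itemize}
Then compute $\hat p_t$ from $g_t$ as in Lemma~\ref{lem:tolabel}, and answer $\one[U_t\le\hat p_t]$.

The plan runs this simulation. A purchase that needs $N$ labels uses $\lceil N/b\rceil$ batches and discards the leftover labels. If the simulation finishes within $J$ batches, let $\hat\theta$ be the net point nearest to a parameter of the output of $\mathcal A$, and waste any remaining batches. If it would need more than $J$ batches, stop and let $\hat\theta$ be arbitrary. In both cases, list the points that $\mathcal A$ has requested, including a pending request, and pad the list arbitrarily to length $\mu$. Let $q$ be the empirical distribution of this list.

Fix $\theta\in\Theta_0$. All events below refer to the simulation run to completion, with no limit on batches.

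\paragraph{Counting batches.} Let $Z=\sum_{t\text{ active}}1/v(x_t)$. Given the past, step $t$ is active with probability at most $28v(x_t)$, so $\E Z\le28\mu$.

By the matrix determinant lemma, a withdrawal lowers $\log\det W$ by $-\log(1-\omega)\le2\omega\le1/(Bv(x_t))$. A purchase raises it by $\log(1+k(x_t)\omega)>\log(3/2)>0.4$. We always have $W\preceq(e^{-L}+\mu^2)I$, so the net increase is at most $d\log(1+\mu^2e^L)\le2dL$. Hence the number $P$ of purchases satisfies $0.4P\le2dL+Z/B$, and $\E P\le75dL$.

By Lemma~\ref{lem:togauss} and \eqref{eq:good}, the conditional expected number of labels needed by a purchase at a good point $x$ is at most
\[
\frac{(k(x)+1)L^2}{\sigma'(\theta^\top x)}\le e^2L^2\Big(B+\frac2{v(x)}\Big).
\]
All purchases at good points therefore need at most $e^2L^2(B\,\E P+2\,\E Z)\le1000\mu L^2$ labels in expectation. Since $b\ge\mu L/d$, they use at most $1000dL+\E P\le1075dL$ batches in expectation. Let $F$ be the event that they use more than $J$ batches. Markov's inequality gives $\Pr[F]\le0.001$.

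\paragraph{Bad points.} Call step $t$ an \emph{accident} if $x_t$ is bad and $U_t$ lies either in $\calI(x_t)$ or between $\sigma(u(x_t))$ and $h_\theta(x_t)$. By \eqref{eq:bad}, its conditional probability given the past and $x_t$ is at most $34\Delta_\theta(x_t)$. At a bad point with no accident, the step is inactive and the answer equals $\one[U_t\le h_\theta(x_t)]$.

Let $\tau$ be the first accident, with $\tau=\infty$ if there is none, and let $S_t=\sum_{j\le t}\Delta_\theta(x_j)$. Before step $\tau$, all purchases are at good points. So outside $F$, if $\tau<\infty$ then the plan's list contains $x_1,\dots,x_\tau$, and if $\tau=\infty$ then the plan finishes the simulation. Rounding to the net moves a hypothesis by at most $\rho$. Therefore
\begin{equation}\label{eq:split}
\E\,\ell_\theta(\hat\theta,q)\le\Pr[F]+\E\big[\one[\tau<\infty]\,e^{-2^{16}S_\tau}\big]+\Pr[\tau=\infty\text{ and }\mathcal A\text{ fails}],
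\end{equation}
where failure means error at least $\eps$. Since $S_t$ is determined before $U_t$ is drawn, the middle term is at most
\[
\E\sum_{t=1}^\mu34\Delta_\theta(x_t)e^{-2^{16}S_t}\le34\int_0^\infty e^{-2^{16}y}\,dy<0.001.
\]

\paragraph{Accuracy of the answers.} To bound the last term of \eqref{eq:split}, we change the simulation twice.

First, make every output of Lemma~\ref{lem:togauss}(b) exactly Gaussian, and give the initial $G$ mean $e^{-L}\theta$. The event in question depends on the real labels only through those outputs, and there are at most $2\mu^2L^2$ of them. The two initial Gaussians are at Mahalanobis distance $\sqrt{Le^{-L}}\,\|\theta\|$. So the probability of the event changes by at most
\[
\gamma=8\mu^2L^2e^{-L/8}+R\sqrt L\,e^{-L/2}.
\]
Second, at every bad point, answer $\one[U_t\le h_\theta(x_t)]$ and leave $(G,W)$ alone. Nothing changes before the first accident, so the probability of the event stays the same.

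In the resulting process, let the \emph{visible history} consist of the random bits of $\mathcal A$ and all the values $U_j,g_j,\hat p_j$ generated so far. It determines $W$ and the next query. By induction, $G\sim\calN(W\theta,W/L)$ conditioned on the visible history. Indeed, withdrawals preserve this by Lemma~\ref{lem:withdraw}, and purchases add independent Gaussians that are not visible. In both cases $g_t\sim\calN(\theta^\top x_t,1/L)$, independently of $U_t$ and of the earlier visible history once $x_t$ is given.

Consider a good point $x_t$. If the step is inactive, draw $g_t$ and $\hat p_t$ anyway, with the same law and independently of everything else. On the event of Lemma~\ref{lem:tolabel}, \eqref{eq:good} gives
\[
|\hat p_t-\sigma(u(x_t))|\le(2e^2-1)v(x_t)\le14v(x_t).
\]
So $\hat p_t\in\calI(x_t)$, and the answer is $\one[U_t\le\hat p_t]$ whether or not the step is active. Conditioned on that event, the answer is exactly $\mathrm{Bernoulli}(h_\theta(x_t))$. At bad points the answer has this law by construction. Thus each answer, given the earlier visible history, is within total variation distance $e^{-L/8}$ of a real label, and $\mathcal A$ fails with probability at most $0.01+\mu e^{-L/8}$.

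Altogether, \eqref{eq:split} is at most $0.012+\gamma+\mu e^{-L/8}$. This is at most $0.02$ when $C_0$ is large enough.
\end{proof}

\section{FINAL LABEL COMPLEXITY BOUND}\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Labels.} If $m\le d$, the optimal learner with its output rounded to the net is an $(m,1)$-plan of risk at most $0.01$. So the first loop returns at some $\mu\le m$. If $m>d$ and the first loop returns, it also uses at most $m$ labels.

Otherwise $m>d$. By Lemma~\ref{lem:batch}, every phase chooses $\mu<2m$, whatever the labels have been. Its plan uses $Jb=O(\mu L^2)$ labels because $\mu\ge d$, and its audit uses $O(\mu L^2)$ labels. The total is $O(Qm\log^2(2Rm))$. Since $d<m$, this is the stated bound.

\emph{Accuracy on the net.} Suppose the labels come from $\theta\in\Theta_0$. A plan run in the first loop is wrong with probability at most $0.03$. In the second loop, each audit makes a false report with probability at most $2^{19}\mu e^{-L}$. This is at most $0.01/K$ for large $C_0$, since $K\le100R^2$. If there is no false report, at most $Q$ phases have a report. So the randomly selected phase has a report with probability at most $0.01+Q/K=0.03$.

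By Lemma~\ref{lem:audit}, conditioned on the history before phase $i$,
\[
\Pr[\hat\theta_i\text{ is wrong and phase }i\text{ has no report}]\le e^{1/4}\,\E\,\ell_\theta(\hat\theta_i,q_i)\le0.03e^{1/4}<0.04.
\]
Hence the output is wrong with probability at most $0.07$.

\emph{Choice of the net.} We have $m\le\bar m:=n\lceil100/\eps^2\rceil$. To see this, query every point $\lceil100/\eps^2\rceil$ times. The empirical means have expected squared error at most $\eps^2/400$, so their error is below $\eps/2$ with probability at least $0.99$. Passing to a nearest element of $H$ at most doubles the error.

Let $T$ be our label bound with $\bar m$ in place of $m$. It does not depend on $\rho$, and we set $\rho=\min\{\eta\eps/2,\ 0.01/T\}$. Given $\theta^*\in\Theta$, let $\theta$ be the nearest net point. The functions $h_\theta$ and $h_{\theta^*}$ differ by at most $\rho$ everywhere, so the runs under these two parameters can be coupled to agree except with probability $T\rho\le0.01$. Thus the error is at most $\eps+2\rho\le(1+\eta)\eps$ with probability at least $0.92$. The running time is bounded in Section~\ref{sec:time}.
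\end{proof}

If every point is good, the discounted loss is just the indicator of being wrong, and one phase suffices. Theorem~\ref{thm:additive} follows by obtaining such a guess in a pilot stage; see Appendix~\ref{app:additive}.

\subsection{Discussion}
\paragraph{Where the dimension goes.} The dimension determines the number $J$ of batches, and with it the running time. The batch size $b$ shrinks by the same factor, so $d$ cancels in the number of labels per phase. The number of phases is a mistake bound for predicting logits to \emph{constant} accuracy. This is why a norm bound can replace $d$ without bringing in a power of $m$ or $1/\eps$.

\paragraph{What remains open.} We do not obtain $m\cdot\mathrm{polylog}(Rm)$ labels on all instances. If $R^2$ and $m$ both exceed $d$ and $\kappa$ exceeds $m$, our competitive ratio is still $\tilde O(d)$. We do not know whether this is necessary for algorithms running in time $2^{\tilde O(d)}$.

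\paragraph{Higher confidence.} Run the algorithm $O(\log(1/\delta))$ times, and select an output that is within $2(1+\eta)\eps$ of more than half of the outputs. By Hoeffding's inequality and the triangle inequality, with probability $1-\delta$ such an output exists and has error at most $3(1+\eta)\eps$.

\section{RUNNING TIME}\label{sec:time}
Minimizing the risk is a zero-sum game between a plan and a parameter in $\Theta_0$. We solve it by multiplicative weights, computing best responses by backward induction.

\begin{lemma}[Planning]\label{lem:plan}
$\textsc{Plan}(u,J,b,M)$ can be implemented in time $(n(b+1))^J\poly(|\Theta_0|,n,d,J,b,M+1)$.
\end{lemma}

For $\Theta_0$ we take the points of $\Theta$ on a grid of spacing $\rho r/(2R\sqrt d)$. This is a $\rho$-net. Indeed, contract the inner ball of $\Theta$ toward any $\theta\in\Theta$ by the factor $\rho/(2R)$. The result lies in $\Theta$, is within distance $\rho$ of $\theta$, and contains a grid point. Since $\log(1/\rho)=O(\Lambda)$, the grid can be enumerated in time $\exp(O(d\Lambda))$.

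Every call to \textsc{Plan} has $\mu\le2\bar m$. Hence $J=O(d\Lambda)$, and $n$, $b$, $M$ and the number of calls are all $\exp(O(\Lambda))$. The update rules take time polynomial in $|\Theta_0|$, $n$ and $d$. The total time is $\exp(O(d\Lambda^2))$, which completes the proof of Theorem~\ref{thm:main}.

To compare with Theorem~\ref{thm:lower}, take $A=34$ and $k=\lceil\log^2g\rceil$. The theorem of \citet{ZPN}, applied with accuracy parameter $2\eps$, gives error $34\eps$ with $\poly(d)$ labels. Since $2^k$ is superpolynomial in $d$, every separation-oracle algorithm with that guarantee takes time $2^{\Omega(d)}$. In particular, no polynomial-time implementation of their algorithm exists in this model. On the same instances our algorithm takes time $2^{O(d\log^4d)}$, so its exponent is optimal up to logarithmic factors. Theorem~\ref{thm:lower} is proved in Appendix~\ref{app:lower}.

\section{EXTENSIONS}
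Convexity was used only to construct the net. The label bounds therefore hold for every compact $\Theta$ in the ball of radius $R$ for which a net is available.

The factor $Q$ can also be adapted to the class. Suppose that $N$ known functions on $X$ approximate every logit function $x\mapsto\theta^\top x$ to within $1$ at all points. Running the halving rule of Lemma~\ref{lem:update} on these functions, whenever this lowers $Q$, gives $O(m\log(2N)\log^2(2Rm))$ labels. For parameters with at most $s$ nonzero entries one can take $N\le\binom ds(1+2R)^s$, so the competitive ratio is $\tilde O(s)$.

\section{CONCLUSION}
Active logistic regression admits a competitive guarantee with no dependence on the dimension. The bound is nearly linear in the optimum for bounded norms and nearly quadratic in general. It comes from a structural fact: any adaptive learner can be replaced by $\tilde O(d)$ batches and an audit, which either learn the hypothesis or correct a rough guess of the logits. The algorithm is not practical, and Theorem~\ref{thm:lower} shows that an efficient one would need further assumptions on the instance.

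\begin{thebibliography}{99}\small
\bibitem[Abbasi-Yadkori et~al.(2011)]{APS} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. In \emph{NeurIPS}, 2011.
\bibitem[Beck and Teboulle(2003)]{BT} A.~Beck and M.~Teboulle. Mirror descent and nonlinear projected subgradient methods for convex optimization. \emph{Operations Research Letters}, 31, 2003.
\bibitem[Brieden et~al.(1998)]{Brieden} A.~Brieden, P.~Gritzmann, R.~Kannan, V.~Klee, L.~Lov\'asz, and M.~Simonovits. Approximation of diameters: randomization doesn't help. In \emph{FOCS}, 1998.
\bibitem[Chaudhuri et~al.(2015)]{CKNS} K.~Chaudhuri, S.~Kakade, P.~Netrapalli, and S.~Sanghavi. Convergence rates of active learning for maximum likelihood estimation. In \emph{NeurIPS}, 2015.
\bibitem[Dasgupta(2004)]{Dasgupta} S.~Dasgupta. Analysis of a greedy active learning strategy. In \emph{NeurIPS}, 2004.
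\bibitem[Freund and Schapire(1999)]{FS} Y.~Freund and R.~Schapire. Adaptive game playing using multiplicative weights. \emph{Games and Economic Behavior}, 29, 1999.
\bibitem[Fu and Ning(2026)]{FuNing} L.~Fu and Y.~Ning. Active estimation and inference for logistic regression with imbalanced data. arXiv:2612.39416, 2026.
\bibitem[Heged\H{u}s(1995)]{Hegedus} T.~Heged\H{u}s. Generalized teaching dimensions and the query complexity of learning. In \emph{COLT}, 1995.
\bibitem[Jun et~al.(2021)]{Jun} K.-S.~Jun, L.~Jain, B.~Mason, and H.~Nassif. Improved confidence bounds for the linear logistic model and applications to linear bandits. In \emph{ICML}, 2021. arXiv:2011.11222.
\bibitem[Leiner et~al.(2025)]{Leiner} J.~Leiner, B.~Duan, L.~Wasserman, and A.~Ramdas. Data fission: splitting a single data point. \emph{Journal of the American Statistical Association}, 120, 2025.
\bibitem[Li et~al.(2020)]{LLM} R.~Li, P.~Liang, and S.~Mussmann. A tight analysis of greedy yields subexponential time approximation for uniform decision tree. In \emph{SODA}, 2020.
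\bibitem[Littlestone(1988)]{Littlestone} N.~Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning}, 2, 1988.
\bibitem[Lou et~al.(2024)]{LBP} M.~Lou, G.~Bresler, and A.~Pananjady. Computationally efficient reductions between some statistical models. arXiv:2402.07717, 2024.
\bibitem[Novikoff(1962)]{Novikoff} A.~Novikoff. On convergence proofs on perceptrons. In \emph{Symposium on the Mathematical Theory of Automata}, 1962.
\bibitem[Price and Zhou(2023)]{PZ} E.~Price and Y.~Zhou. A competitive algorithm for agnostic active learning. In \emph{NeurIPS}, 2023.
\bibitem[Stefanski(1989)]{Stefanski} L.~Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Communications in Statistics: Theory and Methods}, 18, 1989.
\bibitem[Zhou et~al.(2025)]{ZPN} Y.~Zhou, E.~Price, and T.~Nguyen. Near-polynomially competitive active logistic regression. In \emph{AISTATS}, 2025. We refer to the arXiv version, 2503.05981.
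\end{thebibliography}

\appendix

\section{PROOFS FOR THE ALGORITHM ANALYSIS}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:withdraw}}
The condition $\omega<1$ gives $W'\succ0$. The pair $(g,G')$ is jointly Gaussian. We have $\E g=\theta^\top x$, $\mathrm{Var}(g)=\omega/L+(1-\omega)/L=1/L$, and $\mathrm{Cov}(G,g)=x/L$. Therefore $\mathrm{Cov}(G',g)=0$, $\E G'=W'\theta$, and $\mathrm{Cov}(G')=(W-2xx^\top+xx^\top)/L=W'/L$.\qed

\subsection{Proof of Lemma~\ref{lem:togauss}}
Let $p=\sigma(z)$. The expected number of labels is
\[
1+\frac p{1-p}+\frac{1-p}p=\frac1{p(1-p)}-1\le\frac1{\sigma'(z)}.
\]

(a) Assign the labels to the successive arrivals of a Poisson process of rate one. The ones and the zeros form independent Poisson processes of rates $p$ and $1-p$. Their first arrival times are $T_1=E_1/p$ and $T_0=E_0/(1-p)$, where $E_0,E_1$ are independent standard exponentials. Output $\log(T_0/T_1)=z+\xi$, where $\xi=\log(E_0/E_1)$ is standard logistic. For $|\mathrm{Re}\,t|<1$,
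\[
\E e^{t\xi}=\Gamma(1+t)\Gamma(1-t)=\frac{\pi t}{\sin\pi t}=\prod_{j\ge1}\Big(1-\frac{t^2}{j^2}\Big)^{-1}.
\]
The product shows that $t^{-2}\log\E e^{t\xi}$ increases with $|t|$ for real $t$. At $t=1/2$ it equals $4\log(\pi/2)<2$.

(b) Let $\phi$ be the density of $\calN(0,L)$, extended to an entire function. Define
\[
\psi(y)=\frac1{2\pi}\int_{-\pi}^\pi\phi(y+ia)\,da=\phi(y)\cdot\frac1{2\pi}\int_{-\pi}^\pi e^{a^2/(2L)}\cos(ay/L)\,da.
\]
Since $\int\phi(y+ia)e^{ity}\,dy=e^{ta-Lt^2/2}$, the Fourier transform of $\psi$ is $e^{-Lt^2/2}\sinh(\pi t)/(\pi t)$. The density $f$ of $\xi$ has Fourier transform $\pi t/\sinh(\pi t)$. Hence $\int\psi=1$ and $\psi*f=\phi$.

For $|y|\le L/2$ the cosine is nonnegative, so $\psi(y)\ge0$. Also $|\psi|\le e^{\pi^2/(2L)}\phi\le2\phi$ everywhere. By the Gaussian tail bound, the negative part of $\psi$ has mass $\beta\le4e^{-L/8}$. The probability density $\psi_+/(1+\beta)$ is within $L^1$ distance $2\beta$ of $\psi$. Add an independent sample from this density to $z+\xi$. Convolution with $f$ does not increase $L^1$ distance, so the result is within total variation distance $\beta$ of $\calN(z,L)$.\qed

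\subsection{Proof of Lemma~\ref{lem:tolabel}}
The complex variable $\zeta=g-z+ig'$ is rotation invariant, and $\Pr[|\zeta|>1/2]=e^{-L/8}$. Take the event $|\zeta|\le1/2$. The function $\sigma$ is holomorphic on the strip $|\mathrm{Im}\,w|<\pi$, so the mean value property gives the claim about the mean.

For the range, we may assume $p=\sigma(z)\le1/2$, because $\sigma(-w)=1-\sigma(w)$. We have
\[
\sigma(z+\zeta)-p=\frac{p(1-p)(e^\zeta-1)}{1+p(e^\zeta-1)},\qquad|e^\zeta-1|\le e^{1/2}-1<0.65.
\]
The modulus is at most $p(1-p)\cdot0.65/0.675\le\sigma'(z)$.\qed

\subsection{Proof of Lemma~\ref{lem:audit}}
Each value of $j$ uses at most $2^{20}ML$ labels, which gives the label bound. Consider one draw $x$, and write $z=\theta^\top x$, $p=\sigma(z)$, $u=u(x)$, $v=v(x)$ and $\Delta=\Delta_\theta(x)$. We analyze the test for $+1$. The test for $-1$ is the same after flipping the labels and negating $z$ and $u$.

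\paragraph{False reports.} If $z\le u+1$, a label $y$ satisfies
\[
\E e^y=\frac{1+e^{z+1}}{1+e^z}=\exp\Big(\int_z^{z+1}\sigma(t)\,dt\Big)\le e^{c_+}.
\]
By Markov's inequality, $\Pr[S\ge Nc_++L]\le e^{-L}$. There are fewer than $4M$ draws, with two tests each.

\paragraph{Detection.} Suppose $z>u+2$ and $\Delta>2^{-j}$. Put $a=\sigma(u+2)$. Since $\sigma'\ge e^{-2}v$ on $[u,u+2]$, we have $a-c_+\ge e^{-2}v/2$. Also $a-\sigma(u)\le(e^2-1)v$. As $2e^2(e^2-1)<100$,
\[
p-c_+\ge(p-a)+\frac{a-\sigma(u)}{100}\ge\frac\Delta{100}.
\]
We have $N\Delta\ge2^{18}L$, so $\E S-Nc_+-L\ge N\Delta/200$. By \eqref{eq:bad}, $\mathrm{Var}(S)\le2N\Delta$. Chebyshev's inequality shows that the test fails to report with probability at most $80000/(N\Delta)\le1/2$.

Thus each draw at level $j$ produces a report with probability at least $\frac12\Pr_{x\sim q}[\Delta_\theta(x)>2^{-j}]$. The probability of no report is at most
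\[
\exp\Big(-M\,\E_{x\sim q}\sum_{j=1}^{\log_2(4M)}2^{1-j}\,\one[\Delta_\theta(x)>2^{-j}]\Big).
\]
If $\Delta_\theta(x)>1/(4M)$, the first nonzero term of the sum is at least $\Delta_\theta(x)$. So the sum is always at least $\Delta_\theta(x)-1/(4M)$, which proves the claim.\qed

\subsection{Proof of Lemma~\ref{lem:update}}
Use whichever of the following standard rules has the smaller bound.

\emph{Perceptron.} Let $u(x)=w^\top x$, starting from $w=0$. On a report $(x,s)$, add $sx$ to $w$. A true report changes $\|w-\theta\|^2$ by $-2s(\theta-w)^\top x+\|x\|^2<-1$. The initial value is at most $R^2$, so there are at most $R^2$ reports.

\emph{Halving.} Let $V$ be a maximal $1$-separated subset of $\Theta_0$. Comparing volumes gives $|V|\le(1+2R)^d$. Let $u(x)$ be a median of the values $w^\top x$ for $w\in V$. On a report $(x,s)$, delete every $w$ with $s(w^\top x-u(x))\le0$, unless this would empty $V$. An element within distance $1$ of $\theta$ survives all true reports, and each such report deletes at least half of $V$. So there are at most $d\log_2(1+2R)$ reports.\qed

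\subsection{Proof of Lemma~\ref{lem:plan}}
We use two standard facts. First, multiplicative weights over $N$ actions with payoffs in $[0,1]$ has average regret at most $\alpha$ after $O(\alpha^{-2}\log(2N))$ rounds \citep{FS}. Second, consider a convex function on the simplex in $\R^n$ whose gradient has sup norm at most $M$. Entropic mirror descent minimizes it to within $\alpha$ in $O(1+\alpha^{-2}M^2\log n)$ steps \citep{BT}. Take $\alpha=0.005$.

Fix a prior $\pi$ on $\Theta_0$. The posterior depends only on the chosen points and the number of ones in each batch, so it suffices to consider a tree with $(n(b+1))^J$ leaves. At a leaf, for each $\hat\theta\in\Theta_0$, the posterior expected loss is convex in $q$ and its gradient has sup norm at most $M$. So we can minimize it over $(\hat\theta,q)$ to within $\alpha$. Backward induction then gives a deterministic plan whose expected loss under $\pi$ is within $\alpha$ of the minimum. In particular, this loss is at most $\nu+\alpha$, where $\nu$ is the infimum of the risk.

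Let multiplicative weights choose priors $\pi_1,\pi_2,\dots$, and answer each with such a plan. The payoff of $\theta$ is the expected loss of the plan under $\theta$, which we compute by summing over the leaves. By the regret bound, the uniform mixture of the $O(\log(2|\Theta_0|))$ plans has expected loss at most $\nu+2\alpha$ under every $\theta\in\Theta_0$. The same sums give its risk.\qed

\subsection{Proof of Theorem~\ref{thm:additive}}\label{app:additive}
Use the same net and the same first loop as in Algorithm~\ref{alg:main}. If that loop returns, the proof of Theorem~\ref{thm:main} applies. Otherwise $m>d$, and we build a guess as follows.

Start with $V=\lambda I$, where $\lambda=1/(4R^2)$. While some $x\in X$ has $x^\top V^{-1}x>1$, select it and add $xx^\top$ to $V$. No point is selected twice, and each selection at least doubles $\det V$. So the selected points $x_1,\dots,x_N$ number $N\le d\log_2(1+4nR^2)$.

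Let $N_0=\lceil8\log(200n)\rceil$, and let $g_i$ be the average of $N_0$ outputs of Lemma~\ref{lem:togauss}(a) at $x_i$. Abort if this takes more than $100\kappa NN_0$ labels, which happens with probability at most $0.01$. Set $u(x)=x^\top V^{-1}\sum_ig_ix_i$. Ignoring the cutoff,
\[
u(x)-\theta^{*\top}x=-\lambda x^\top V^{-1}\theta^*+\frac1{N_0}\sum_{i=1}^N\sum_{j=1}^{N_0}c_i\xi_{ij},\qquad c_i=x^\top V^{-1}x_i,
\]
where the $\xi_{ij}$ are independent standard logistic variables.

Since $x^\top V^{-1}x\le1$, the first term has absolute value at most $\sqrt\lambda R=1/2$, and $\sum_ic_i^2\le1$. Lemma~\ref{lem:togauss}(a) gives $\E\exp(\pm\frac14\sum_{i,j}c_i\xi_{ij})\le e^{N_0/8}$. So the second term exceeds $1$ in absolute value with probability at most $2e^{-N_0/8}\le0.01/n$. As $\rho\le1/2$, with probability at least $0.98$ we do not abort and every point is good for the net point $\theta$ nearest to $\theta^*$.

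Now run one phase of Algorithm~\ref{alg:main} with this guess, skip the audit, and return $h_{\hat\theta}$. When every point is good, $\Delta_\theta=0$, so under $\theta$ the output is wrong with probability at most $0.03$. Coupling the labels of this phase under $\theta$ and $\theta^*$ costs another $0.01$. The total failure probability is at most $0.06$, and the number of labels is $O(m\log^2(2Rm)+\kappa NN_0)$.\qed

\section{PROOF OF EXAMPLE~\ref{ex:basis}}\label{app:example}
\paragraph{Active learning.} Let $p_i$ be the mass of $e_i$, so that $\sum_i\sqrt{p_i}\le2$. Query $e_i$ a total of $\lceil T\sqrt{p_i}\rceil$ times, where $T=200/\eps^2$. The empirical means have expected squared error at most $\sum_i\sqrt{p_i}/(4T)\le\eps^2/400$. By Markov's inequality and projection onto $H$, we get $m\le2T+d=O(1/\eps^2)$.

\paragraph{Passive learning.} Let $a=20\eps\sqrt d\le1/\sqrt d$. Set $\theta_1=0$, and draw $\theta_2,\dots,\theta_d$ independently and uniformly from $\{-a,a\}$. Estimate the sign of $\theta_i$ by comparing $\hat h(e_i)$ with $1/2$, and let $f$ be the fraction of incorrect signs. Since $\sigma(a)-1/2\ge a/5$, we have $\err(\hat h)^2\ge fa^2/(25d)=16f\eps^2$. A learner that reaches error $\eps$ with probability $0.9$ therefore has $\E f\le0.1+1/16$.

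Flipping one sign changes the law of a passive sample by KL divergence at most $a^2/(2d(d-1))=200\eps^2/(d-1)$. With at most $(d-1)/(10^4\eps^2)$ samples, Pinsker's inequality bounds the total variation distance by $0.1$. Each sign is then incorrect with probability at least $0.45$, a contradiction.\qed

\section{PROOF OF THEOREM~\ref{thm:lower}}\label{app:lower}
\paragraph{The instances.} Let $D=gk$ and $c=1/(100A)$. Split each $y\in\R^D$ into blocks $y_1,\dots,y_g\in\R^k$. For $w\in\{-1,1\}^D$, define
\[
\mathcal C=\{y\in[-1,1]^D:\|y\|\le c\sqrt D\},\qquad
\Theta_w=\mathrm{conv}(\mathcal C\cup\{w\})\times[1,2].
\]
The pool has one point $x_{j,a}$ for each $j\le g$ and $a\in\{-1,1\}^k$. Its logit under the parameter $(\vartheta,\vartheta_0)\in\R^D\times\R$ is
\[
2k\big(a^\top\vartheta_j-(k-\tfrac12)\vartheta_0\big).
\]
Clearly $R=\poly(d)$, and $\Theta_w$ contains a ball of radius $c$. Flipping signs of coordinates preserves $\mathcal C$ and the pool, so $m$ does not depend on $w$.

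\paragraph{The optimum is small.} Write $\vartheta=tw+(1-t)y$ with $t\in[0,1]$ and $y\in\mathcal C$. Call $(j,a)$ \emph{exceptional} if $a^\top y_j>k-1$. Each block has at most one exceptional pair, because $(a+a')^\top y_j\le2(k-1)$ for $a\ne a'$. A block that has one satisfies $\|y_j\|^2>(k-1)^2/k\ge k/4$. So there are at most $4c^2g$ exceptional pairs. If $a\ne w_j$ and $(j,a)$ is not exceptional, then $a^\top\vartheta_j\le k-1$, and the label probability at $x_{j,a}$ is at most $e^{-k}$.

A learner that knows $w$ can estimate the probability at each of the $g$ points $x_{j,w_j}$ from $\lceil25/c^2\rceil$ labels, and predict zero elsewhere. By Markov's inequality, with probability at least $0.99$ its squared error is at most
\[
c^22^{-k}+4c^22^{-k}+e^{-2k}\le6c^22^{-k}<\eps^2/4,
\]
provided $k_A$ is large enough. Projecting onto $H$ shows that $m=O(A^2g)$.

\paragraph{The oracle.} Define a \emph{default answer} to a query $(y,y_0)$ as follows. If the query violates a constraint of the box $[-1,1]^D\times[1,2]$, return the first such constraint. Otherwise, if $y\in\mathcal C$, answer that the query is inside. Otherwise return the inequality $y^\top\vartheta\le c\sqrt D\,\|y\|$, which the query violates.

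The oracle for $\Theta_w$ gives the default answer whenever it is valid, and any valid answer when it is not. The default answer is invalid only if $y^\top w>c\sqrt D\,\|y\|$. For a fixed query and a uniformly random $w$, this has probability at most $e^{-c^2D/2}$ by Hoeffding's inequality.

\paragraph{The lower bound.} Let $w$ be uniform and $\theta^*=(w,1)$. Put $c_A=c^2/4$, so that $c_Ad\le c^2D/2$. Suppose the algorithm uses at most $2^k/100$ labels and at most $e^{c_Ad}/100$ oracle calls. Fix its random bits, and consider the \emph{default run}, in which all labels are zero and all oracle answers are the default ones. This run does not depend on $w$.

Under $\theta^*$, the logit of $x_{j,a}$ is $k$ if $a=w_j$ and at most $-3k$ otherwise. So each label requested in the default run equals one with probability at most $2^{-k}+e^{-3k}\le2^{1-k}$. By a union bound over labels and oracle calls, the real run differs from the default run with probability at most $0.03$.

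If $w$ and $w'$ differ in at least half of the blocks, their hypotheses differ by at least $1/2$ on at least $g$ points. Their distance is then at least $2^{-k/2}/2>2A\eps$. Hence all the vectors $w$ for which the default output has error at most $A\eps$ agree with one fixed vector in more than half of the blocks. By Markov's inequality, a uniform $w$ does so with probability at most $2^{1-k}$. The average success probability is therefore at most $0.03+2^{1-k}<1/2$, and the algorithm fails its guarantee for some $w$.\qed

\end{document}
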